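\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\medbreak\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent{\bf Proof}:\ \ }
\newcommand{\epf}{\hfill$\square$\par\medskip}
\newcommand{\noi}{\par\noindent}
\newcommand{\N}{\mathcal N}
\newcommand{\var}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\large\bf Index sets of random summation schemes\\ and geometric infinite divisibility}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract}
\medskip

A random summation scheme is a family $\N$ of positive integer-valued random variables $N_p$ with means $1/p$, $p\in I\subset(0,1)$, whose generating functions commute. We prove that the index sets $I$ of maximal schemes are exactly the nonempty, relatively closed, multiplicative subsemigroups of $(0,1)$. Each of them is realized by zero-truncated Poisson mixtures that have finite moments of all orders and a geometrically infinitely divisible limit law. Among these index sets, $(0,1)$ is the only one that forces every $\N$-infinitely divisible distribution on ${\bf R}_+$ to be geometrically infinitely divisible, and the same is true of the corresponding quasi notions. The realization result is extended to subcritical generating functions.

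{\renewcommand{\thefootnote}{}
\footnotetext{{\it Keywords and Phrases:} random summation, composition semigroup, Poisson mixture, L\'evy measure, branching process.}
\footnotetext{{\it AMS Subject Classification (2020):} 60E07, 60J80, 39B12.}}

\section*{1. Introduction}

Let $I$ be a nonempty subset of $(0,1)$. A family $\N=\{N_p,\,p\in I\}$ of random variables (rv's) with values in $\{1,2,\dots\}$ is called a (random summation) scheme with index set $I$ if $E(N_p)=1/p$ and the probability generating functions (pgf's) $H_p$ of the $N_p$ satisfy
\[
H_p\circ H_q=H_q\circ H_p,\qquad p,q\in I. \tag{1.1}
\]
A rv $Y$ is $\N$-infinitely divisible ($\N$-i.d.) if for each $p\in I$ there are iid rv's $Y_j^{(p)}$, independent of $N_p$, with
\[
Y\overset{d}{=}\sum_{j=1}^{N_p}Y_j^{(p)}. \tag{1.2}
\]
Constant $N_p$'s give classical infinite divisibility. Geometric $N_p$'s give the geometrically infinitely divisible (g.i.d.) distributions of Klebanov et al.\ (1984). In general, (1.1) is the condition under which analogues of the normal and stable laws exist (Klebanov and Rachev (1996), Bunge (1996), Gnedenko and Korolev (1996), Section 4.6). Building on Puri and Goldie (1979), Bouzar (2021) studied the distributions whose Poisson mixtures are g.i.d.\ or $\N$-i.d.

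This theory is formulated for an unspecified set $I$, which raises the question of which schemes exist. Every scheme extends to a unique maximal one, whose index set is a closed semigroup (Bunge (1996); Sarantsev (2026), Lemma 3.2). The examples collected in Section 3.4 of Sarantsev (2026) have index sets of four kinds. They are $(0,1)$, for continuous-time branching processes; $\{p^n,\,n\ge1\}$, for certain Galton--Watson processes that are not embeddable in continuous time (cf.\ Karlin and McGregor (1968)); $\{1/n,\,n\ge2\}$, for classical summation; and $\{1/n^2,\,n\ge 2\}$, for a scheme built from Chebyshev polynomials. The last one was found by Klebanov et al.\ (2012), who drew on the Fatou--Julia theory of commuting rational functions. They raised the problem of describing the commuting pgf's that are not iterates of a single function, and regarded its general form as out of reach. Valero and Ginebra (2026) recently studied commuting families whose parameter set contains an interval.

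In this paper we determine all the index sets of maximal schemes. The rigidity of the rational case disappears completely: every nonempty, relatively closed, multiplicative subsemigroup of $(0,1)$ occurs (Theorem 4.5). Moreover, the $N_p$'s can be taken to be zero-truncated Poisson mixtures with finite moments of all orders and a g.i.d.\ limit law. In particular, any two means in $(1,\infty)$ belong to a pair of commuting pgf's that commute with no nonconstant pgf other than the identity and their own compositions. We then compare $\N$-infinite divisibility with its geometric prototype. When $I=(0,1)$, every $\N$-i.d.\ distribution on ${\bf R}_+$ is g.i.d., and likewise for the quasi notions. For each other closed semigroup both statements fail for some maximal scheme (Proposition 5.2). Subcritical pgf's are treated in the last section. Our results classify index sets; we do not list all the schemes with a given index set.

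The proof perturbs the geometric scheme by way of L\'evy measures. If the L\'evy measure underlying the limit law has a small density $\nu$, spread over a large scale, then the candidate for $P(N_p=n)$ is roughly the geometric probability plus $p\nu(pn)-p^{-1}\nu(n)$. For regularly varying tails this corresponds to a relation of Bingham and Doney (1974). We prove a version that is uniform in $p$, and use it at infinitely many scales to create a negative coefficient for each $p\notin I$ and for no $p\in I$. A realization theorem in the same spirit, for the linear problem of decomposability semigroups, is due to Ilinskii (1978).

We close this section with the facts that will be needed. A Bernstein function is a nonnegative function on $(0,\infty)$ with a completely monotone derivative. Finite pointwise limits of Bernstein functions are Bernstein functions (Schilling et al.\ (2012), Chapter 3). The Laplace--Stieltjes transforms (LST's) of the g.i.d.\ distributions on ${\bf R}_+$, and the pgf's of those on ${\bf Z}_+$, are respectively the functions
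\[
\phi(\tau)=\{1+\psi(\tau)\}^{-1}\quad\hbox{and}\quad P(z)=\{1+c(1-Q(z))\}^{-1}, \tag{1.3}
\]
where $\psi$ is a Bernstein function with $\psi(0+)=0$, $c\ge0$, and $Q$ is a pgf (Aly and Bouzar (2000)). If $X\ge0$ has LST $\phi$ and $\la>0$, the $\la$-Poisson mixture $\Pi_\la(X)$ is the rv with pgf $\phi(\la(1-z))$. As in Bouzar (2021), $X$ is called $\la$-q.g.i.d.\ (resp.\ $\la$-quasi-$\N$-i.d.) if $\Pi_\la(X)$ is g.i.d.\ (resp.\ $\N$-i.d.).

Finally, let $H$ be a pgf with $H(0)=0$ and mean $m_0\in(1,\infty)$. By the Seneta--Heyde theorem (Athreya and Ney (1972), Section I.10), there is a strictly positive rv whose LST $\var$ satisfies
\[
\var(m_0\tau)=H(\var(\tau)),\qquad \tau\ge0. \tag{1.4}
\]

\section*{2. Maximal summation schemes}

\head{Definition 2.1.} A scheme is maximal if it is not contained in a scheme with a larger index set. A closed semigroup in $(0,1)$, or in $(1,\infty)$, is a nonempty, relatively closed subset that is closed under multiplication.

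\medskip
For a decreasing bijection $\var:[0,\infty)\to(0,1]$ and $m>0$, we write
\[
F_m(z)=\var(m\var^{-1}(z)),\quad 0<z\le1,\qquad S(\var)=\{m>1: F_m\hbox{ is a pgf}\}. \tag{2.1}
\]
Clearly $F_m\circ F_{m'}=F_{mm'}$ and $F_m(0+)=0$. The next lemma is essentially known (Bunge (1996), Sarantsev (2026)). We include a proof that needs no moment assumption.

\head{Lemma 2.2.} Let $H$ and $\var$ be as in (1.4). Then $S(\var)$ is a closed semigroup in $(1,\infty)$, and $F_m$ has mean $m$ for $m\in S(\var)$. The nonconstant pgf's that commute with $H$ are the identity and the $F_m$, $m\in S(\var)$. Consequently $H$ belongs to exactly one maximal scheme, namely $H_p=F_{1/p}$, $1/p\in S(\var)$.

\pf The first assertion follows from (2.1) and the continuity theorem for pgf's. The function $f(\tau)=(1-\var(\tau))/\tau$ is monotone, and $f(m_0\tau)/f(\tau)\to1$ as $\tau\to0$ by (1.4). Hence $f$ varies slowly at $0$, that is,
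\[
\lim_{\tau\to0}\frac{1-\var(m\tau)}{1-\var(\tau)}=m,\qquad m>0. \tag{2.2}
\]
This gives the mean of $F_m$. Each $F_m$ commutes with $H=F_{m_0}$. Conversely, let $G$ be a nonconstant pgf that commutes with $H$. Given $\tau>0$, define $m\in(0,\infty)$ by $G(\var(\tau))=\var(m\tau)$. Commutativity and the injectivity of $H$ give $G(\var(\tau_n))=\var(m\tau_n)$ for $\tau_n=\tau m_0^{-n}$, $n\ge1$. By (2.2), $m=G'(1-)$, which does not depend on $\tau$. Thus $G=F_m$. Since $G(0)=0$, we have $m\ge1$. \epf

Suppose that $\var'(0+)=-1$ and that $S(\var)$ is nonempty. A pgf with mean $m$ is Lipschitz on $[0,1]$ with constant $m$, so
\[
|F_m(e^{-\tau/m})-\var(\tau)|\le m\,|e^{-\tau/m}-\var(\tau/m)|\to0,\qquad m\to\infty,\ m\in S(\var). \tag{2.3}
\]
Hence $\var$ is automatically an LST, namely that of the weak limit of $pN_p$ as $p\to0$. We call this distribution the limit law of the scheme.

\section*{3. Signed Poisson mixtures}

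In this section $\var$ is a rational function close to $(1+\tau)^{-1}$. We represent the coefficients of $F_m$ as a Poisson mixture with a signed mixing density, and find how this density responds to a perturbation. A number $\mu\in(1,2)$ is fixed, and $m$ ranges over $[\mu,\infty)$.

Let $\rho=\mu^{-1/2}$. Let $K$ be the closed square in the complex plane with diagonal $[-\rho,0]$, let $\Gamma$ be its positively oriented boundary, and let $\Omega$ be the complement of its interior. Since $K$ is convex and contains $0$, we have $s\Omega\subset\Omega$ for $s\ge1$. Put
\[
\|f\|=\sup_{v\in\Omega,\ v\ne0}\bigl(|f(v)/v|+|f'(v)|\bigr),\qquad \psi_0(v)=v .
\]
With a function $\psi$ we associate $\var=1/(1+\psi)$ and $\Phi=1-\var$. Objects associated with a second function $\tilde\psi$ carry a tilde. Then
\[
\Phi=\psi\var,\qquad \Phi'=\psi'\var^2,\qquad \tilde\Phi-\Phi=\var-\tilde\var=(\tilde\psi-\psi)\var\tilde\var. \tag{3.1}
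\]

The closed set $\mu\Omega$ contains $m\Omega$ and does not contain $-1$. Hence $|1+mv|/(1+m|v|)$ is bounded away from $0$ for $v\in\Omega$, $m\ge\mu$. For $v\in K$ we have $|v|^2\le-\rho\re v$, $|v|\le-\sqrt2\re v$ and $|1+v|\le1$, so that
\[
\re\frac{v}{1+v}=\frac{\re v+|v|^2}{|1+v|^2}\le-\frac{1-\rho}{\sqrt2}\,|v|.
\]
It follows, using (3.1), that there are $\varepsilon\in(0,1/2)$ and $c,C>0$, depending only on $\mu$, such that $\|\psi-\psi_0\|<\varepsilon$ implies
\[
\begin{aligned}
|\var(mv)|&\le C(1+m|v|)^{-1}, && v\in\Omega,\\
|\var(v)|&\le C, && v\in\Omega,\ |v|\le\rho,\\
\re\Phi(v)&\le-c|v|, && v\in\Gamma.
\end{aligned} \tag{3.2}
\]
We fix such an $\varepsilon$. The values of $c$ and $C$ may change from line to line.

\head{Definition 3.1.} A rational function $\psi$ with real coefficients is admissible if $\psi(0)=0$, $\psi'(0)=1$ and $\|\psi-\psi_0\|<\varepsilon$. For such a $\psi$, and for $t>0$ and $n\ge1$, we put $V(v)=\Phi'(v)e^{t\Phi(v)}$ and
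\[
\ell_m(t)=\frac1{2\pi i}\oint_\Gamma\var(mv)V(v)\,dv,\qquad h_n(m)=\int_0^\infty\frac{t^ne^{-t}}{n!}\,\ell_m(t)\,dt. \tag{3.3}
\]

These quantities are real. Since $\psi'>1/2$ on $[0,\infty)$, the function $F_m$ of (2.1) is well defined. For $\psi=\psi_0$, the residue at $-1/m$ gives
\[
\ell_m(t)=\frac{m}{(m-1)^2}\,e^{-t/(m-1)}\ge\frac1m\,e^{-Lt/m},\qquad L:=\frac{\mu}{\mu-1}, \tag{3.4}
\]
and $(h_n(m),\,n\ge1)$ is the geometric distribution with mean $m$.

\head{Lemma 3.2.} Let $\psi$ and $\tilde\psi$ be admissible.

\noi(i) For $m\ge\mu$ and $t>0$, we have $|\ell_m(t)|\le C/m$ and $|\tilde\ell_m(t)-\ell_m(t)|\le C\|\tilde\psi-\psi\|/m$, where $C$ depends only on $\mu$.

\noi(ii) For $m\ge\mu$ and $0<z<1$,
\[
F_m(z)=\int_0^\infty(e^{tz}-1)e^{-t}\ell_m(t)\,dt=\sum_{n=1}^\infty h_n(m)z^n. \tag{3.5}
\]

\noi(iii) For every compact $J\subset[\mu,\infty)$ there is a $\gamma>0$ such that $h_n(m)=O(e^{-\gamma n})$, uniformly in $m\in J$.

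\pf (i) Let $\delta=\|\tilde\psi-\psi\|$ and $s=\min(\rho/2,1/t)$. For $v\in\Omega$ with $|v|\le\rho$, (3.1) and (3.2) give
\[
|\Phi|\le C|v|,\qquad |\Phi'|\le C,\qquad |\tilde\Phi-\Phi|\le C\delta|v|,\qquad |\tilde\Phi'-\Phi'|\le C\delta .
\]
Since $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, we obtain
\[
|V(v)|+|\tilde V(v)|\le Ce^{-ct|v|},\qquad |\tilde V(v)-V(v)|\le C\delta e^{-ct|v|}, \tag{3.6}
\]
both for $v\in\Gamma$ and for $v\in\Omega$ with $|v|\le s$. Also $|\tilde\var(mv)-\var(mv)|\le C\delta/(1+m|v|)$ on $\Omega$. By Cauchy's theorem we may replace $\Gamma$ in (3.3) by the boundary of $K\cup\{|v|\le s\}$. On this contour the two integrands differ by at most $C\delta e^{-ct|v|}/(m|v|)$. The circular arc and the two sides of $K$ that meet at $-\rho$ contribute $O(\delta/m)$. The remaining two segments contribute at most $C\delta m^{-1}\int_s^\rho e^{-ctx}x^{-1}dx=O(\delta/m)$. This proves the second bound. The first follows by comparison with (3.4).

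\noi(ii) Any two points $v,w\in\Omega$ are joined by a path in $\Omega$ of length at most $2|v-w|$. As $|\psi'-1|<\varepsilon<1/2$, the function $\psi$ is injective on $\Omega$. Let $z=\var(\tau)$, $\tau>0$. By Fubini's theorem and (3.1),
\[
\int_0^\infty e^{-t(1-z)}\ell_m(t)\,dt=\frac1{2\pi i}\oint_\Gamma\frac{\var(mv)\Phi'(v)}{\Phi(\tau)-\Phi(v)}\,dv
=\frac1{2\pi i}\oint_\Gamma\var(mv)\Bigl[\psi'(v)\var(v)-\frac{\psi'(v)}{\psi(v)-\psi(\tau)}\Bigr]dv.
\]
The first term in the brackets contributes a constant independent of $\tau$. The function $\var(mv)\psi'(v)/(\psi(v)-\psi(\tau))$ is $O(v^{-2})$ at infinity. Its only pole in $\Omega$ is $\tau$, with residue $\var(m\tau)$. Hence the left side equals $F_m(z)$ plus a constant. Letting $z\to0$ identifies the constant and gives (3.5).

\noi(iii) Recall that $\Phi(v)=v+O(v^2)$ at $0$. For small $\sigma>0$, the functions $\Phi(v)$ and $\var(mv)$, $m\in J$, are holomorphic and uniformly bounded near the triangle $K\cap\{\re v\ge-\sigma\}$, and $\re\Phi<0$ on its vertical side. We may therefore integrate in (3.3) over the boundary of $K\cap\{\re v\le-\sigma\}$, on which $\re\Phi\le-\gamma'$ for some $\gamma'>0$. Thus $\ell_m(t)=O(e^{-\gamma't})$ and $h_n(m)=O((1+\gamma')^{-n})$. \epf

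We now introduce the perturbations. Let
\[
k(y)=\sum_{j=1}^d a_je^{-jy},\qquad a_j\in{\bf R},\quad a_1>0, \tag{3.7}
\]
and let $B(\zeta)=-\sum_{j=1}^d a_j\zeta^2/(j^2(\zeta+j))$. The residue of $B$ at $-j$ is $-a_j$. For an admissible $\psi$ and $0<\eta\le r$, put
\[
\tilde\psi(v)=\psi(v)+\eta rB(v/r). \tag{3.8}
\]
This adds the possibly signed L\'evy density $\eta r^2k(rx)$, because
\[
\eta rB(\tau/r)=\int_0^\infty(1-e^{-\tau x}-\tau x)\,\eta r^2k(rx)\,dx,\qquad\tau\ge0. \tag{3.9}
\]

\head{Lemma 3.3.} Fix an admissible $\psi$ and a function $k$ as in (3.7). The following hold uniformly in $0<\eta\le r$ and $m\ge\mu$.

\noi(i) As $r\to0$, $\|\tilde\psi-\psi\|=O(\eta)$. In particular $\tilde\psi$ is admissible for small $r$, and we may define
\[
\Delta(m,y)=\frac{m}{\eta r^2}\bigl[\tilde\ell_m(my/r)-\ell_m(my/r)\bigr],\qquad y>0.
\]

\noi(ii) As $r\to0$, $\Delta(m,y)\to k(y)-m^2k(my)$, uniformly for $y$ in compact subsets of $[1,\infty)$.

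\noi(iii) There are $y_1$ and $r_1>0$ such that $\Delta(m,y)>0$ whenever $y\ge y_1$ and $r\le r_1$.

\pf Constants may now depend on $\psi$ and $k$, but not on $r$, $\eta$, $m$ or $y$.

\noi(i) For $r\le\rho/(2d)$, the set $r^{-1}\Omega$ lies in the fixed closed set $(2d/\rho)\Omega$, which contains no pole of $B$. The functions $B(\zeta)/\zeta$ and $B'(\zeta)$ are bounded on that set, and $B(0)=B'(0)=0$. This proves (i).

\smallskip
We next derive estimates used in both (ii) and (iii). Let $y\ge1$ and $t=my/r$. The function $(m\Phi-1)V$ has a single-valued primitive near $\Gamma$. Hence $\var(mv)$ may be replaced in (3.3) by
\[
D(v)=\var(mv)+m\Phi(v)-1=m\Phi(v)-\Phi(mv).
\]
By Taylor's formula, $|D(v)|\le Cm^2|v|^2$ when $m|v|$ is small. By (3.2), the same bound then holds on all of $\Gamma$. Substitute $v=r\zeta/m$, so that $tv=y\zeta$, and let $\Gamma'=(m/r)\Gamma$. Then
\[
\Delta(m,y)=\frac1{2\pi i}\oint_{\Gamma'}G(\zeta)\,d\zeta,\qquad G=\frac{\tilde D\tilde V-DV}{\eta r},
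\]
and by (3.1),
\[
G(\zeta)=\bigl[mB(\zeta/m)(\var\tilde\var)(v)-B(\zeta)(\var\tilde\var)(r\zeta)\bigr]\tilde V(v)+\frac{D(v)\,(\tilde V(v)-V(v))}{\eta r}. \tag{3.10}
\]
By (3.2), (3.6) and the proof of (i), $|G(\zeta)|\le C(|\zeta|+|\zeta|^2)e^{-cy|\zeta|}$ on $\Gamma'$. The part of $\Gamma'$ in the disc $|\zeta|\le x$ has length at most $2\pi x$. Therefore
\[
\int_{\Gamma'\cap\{|\zeta|>R\}}|G(\zeta)|\,|d\zeta|\le Ce^{-cyR},\qquad R\ge3, \tag{3.11}
\]
with $c$ and $C$ independent of $R$.

Let $W$ be the union of the rays $\arg\zeta=\pm3\pi/4$, oriented upwards, and let $W_R=W\cap\{|\zeta|\le R\}$. For fixed $R$ and small $r$, $W_R$ is the part of $\Gamma'$ in the disc $|\zeta|\le R$. Fix $\sigma>0$ with $\kappa:=1+3\sigma<\mu$, and let $T$ be the closed triangle with vertices $0$ and $-\kappa\pm i\kappa$. Since $\kappa<2$, the only pole of $B$ in $T$ is the interior point $-1$.

In the next two displays the constants may also depend on $R$. For $\zeta\in T\cup W_R$, the point $\zeta/m$ lies in the compact set $\mu^{-1}T\cup W_R$, which contains no pole of $B$. Hence $\psi(v)=v(1+O(r))$, $\psi'(v)=1+O(r)$, $\tilde\psi(v)-\psi(v)=O(\eta|v|)$ and $\tilde\psi'(v)-\psi'(v)=O(\eta)$. It follows that, for such $\zeta$,
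\[
\tilde V(v)=(1+O(r))e^{y(\zeta+O(r))},\qquad |\tilde V(v)-V(v)|\le C\eta y\,e^{y(\re\zeta+Cr)},\qquad D(v)=O(r^2). \tag{3.12}
\]
On $\partial T\cup W_R$ the function $B(\zeta)$ is bounded as well, so both factors $\var\tilde\var$ in (3.10) are $1+O(r)$. Thus
\[
\bigl|G(\zeta)-[mB(\zeta/m)-B(\zeta)]e^{y\zeta}\bigr|\le Cry\,e^{y(\re\zeta+Cr)},\qquad\zeta\in\partial T\cup W_R. \tag{3.13}
\]

\noi(ii) On $W$ we have $|mB(\zeta/m)-B(\zeta)|\le C|\zeta|$. Use (3.11) and (3.13), letting first $r\to0$ and then $R\to\infty$. This shows that the difference between $\Delta(m,y)$ and
\[
\frac1{2\pi i}\int_W[mB(\zeta/m)-B(\zeta)]e^{y\zeta}\,d\zeta
\]
tends to $0$ with the stated uniformity. The residues at the points $-j$ and $-mj$ show that this integral equals $k(y)-m^2k(my)$.

\noi(iii) Fix $R\ge3$ so that $cR\ge2$ in (3.11). Split the integral over $\Gamma'$ into the integral over $\partial T$ and the integral over the boundary of $(m/r)K\cap\{\re\zeta\le-\kappa\}$. By (3.11) and (3.13), the second one is $O(e^{-(1+2\sigma)y})$ for small $r$.

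Near $T$, $G(\zeta)$ is the sum of $\tilde\var(r\zeta)\tilde V(v)/(\eta r)$ and a holomorphic function, and $\tilde V(v)$ is holomorphic. The function $(\zeta+1)(1+\tilde\psi(r\zeta))$ is holomorphic near $T$ and equals $\zeta+1+O(r)$ on $T$. By Rouch\'e's theorem it has exactly one zero $\zeta_0$ in $T$. This zero is simple and real, and $\zeta_0=-1+O(r)$. It is the only possible pole of $\tilde\var(r\zeta)$ in $T$, and by (3.1) the residue there is
\[
\frac1{2\pi i}\oint_{\partial T}(\tilde\var-\var)(r\zeta)\,d\zeta=-\frac{\eta r}{2\pi i}\oint_{\partial T}B(\zeta)(1+O(r))\,d\zeta=\eta r\,(a_1+O(r)).
\]
By (3.12), the residue of $G$ at $\zeta_0$ is $(a_1+O(r))e^{-y(1+O(r))}$, all the error terms being real. Hence, for small $r$,
\[
\Delta(m,y)\ge\tfrac12a_1e^{-(1+\sigma)y}-Ce^{-(1+2\sigma)y},\qquad y\ge1,
\]
and (iii) follows. \epf

\section*{4. L\'evy measures and index sets}

Let $S\ne(1,\infty)$ be a closed semigroup in $(1,\infty)$. Then $\inf S>1$, since otherwise the powers of the elements of $S$ would be dense in $(1,\infty)$. We fix $\mu\in(1,2)$ with $\mu^2\le\min S$ and use the notation of Section 3. In (3.8) we shall always take
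\[
\eta=e^{-4L/r}, \tag{4.1}
\]
with $L$ as in (3.4).

\head{Definition 4.1.} An admissible $\psi$ is $S$-positive if, for some $b>0$, $\ell_m(t)\ge bm^{-1}e^{-Lt/m}$ for all $m\in S$ and $t>0$. A function $k$ of the form (3.7) is $S$-decreasing if it is positive on $[3,\infty)$ and
\[
\sup\{m^2k(my)/k(y): m\in S,\ y\ge3\}<1 .
\]

By (3.4), $\psi_0$ is $S$-positive.

\head{Lemma 4.2.} If $\psi$ is $S$-positive and $k$ is $S$-decreasing, then $\tilde\psi$ is $S$-positive for all small $r$.

\pf Let $m\in S$ and $t=my/r$. If $y\le3$, then $\eta\le e^{-L/r}e^{-Lt/m}$. Lemmas 3.2(i) and 3.3(i) then give $|\tilde\ell_m(t)-\ell_m(t)|\le\ell_m(t)/2$ for small $r$. For $3\le y\le y_1$ and $m\in S$, the difference $k(y)-m^2k(my)$ is bounded below by a positive constant. Hence, by Lemma 3.3(ii) and (iii), $\Delta(m,y)>0$ for all $y\ge3$ and $m\in S$ once $r$ is small. In both cases $\tilde\ell_m(t)\ge\ell_m(t)/2$. \epf

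The next lemma removes a compact set of unwanted means.

\head{Lemma 4.3.} Let $\psi$ be admissible and let $J$ be a nonempty compact subset of $[\mu,\infty)\setminus S$. There is an $S$-decreasing function $k$, positive on $(0,\infty)$, such that for all small $r$,
\[
\sup_{m\in J}\ \inf_{n\ge1}\tilde h_n(m)<0.
\]

\pf Take $\gamma$ from Lemma 3.2(iii). Choose $y_*\ge2$ with $\gamma y_*>4L$, and $M>\max J$. Let
\[
\Lambda=\{0\}\cup\log S\cup[\log M,\infty),\qquad g(u)=\min\{1,{\rm dist}(u,\Lambda)\},\quad u\in{\bf R}.
\]
For $m\in S$ we have $\Lambda+\log m\subset\Lambda$, and so $g(u+\log m)\le g(u)$ for all $u$. Moreover $g(0)=0$. Since $\Lambda$ is closed and does not meet $\log J$, the number $g_J=\min_{m\in J}g(\log m)$ is positive. Put
\[
k_0(y)=\exp\{-y+Ag(\log(y/y_*))\},\qquad A=(My_*+1)/g_J.
\]
Using $m\le e^{m-1}$, we find
\[
\begin{aligned}
m^2k_0(my)/k_0(y)&\le m^2e^{-3(m-1)}\le e^{-(\mu-1)}<1, && m\in S,\ y\ge3,\\
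m^2k_0(my_*)/k_0(y_*)&\ge\exp\{-My_*+Ag_J\}=e>1, && m\in J.
\end{aligned} \tag{4.2}
\]
The function $e^yk_0(y)$ is continuous, at least $1$, and constant near $0$ and near $\infty$. It is thus a continuous function of $e^{-y}\in[0,1]$. By the Weierstrass theorem, there are functions $k$ of the form (3.7) for which $k/k_0$ is uniformly as close to $1$ as we wish. By (4.2), we can choose $k$ positive, $S$-decreasing, and such that
\[
\max_{m\in J}\,[k(y_*)-m^2k(my_*)]<0. \tag{4.3}
\]

For $m\in J$ let $n=\lceil my_*/r\rceil$, and let $\xi$ have the gamma density $t^ne^{-t}/n!$. By (3.3),
\[
\frac{m}{\eta r^2}\,\tilde h_n(m)=\frac{m}{\eta r^2}\,h_n(m)+E\,\Delta(m,r\xi/m).
\]
The first term on the right is $O(r^{-2}e^{(4L-\gamma y_*)/r})$, which tends to $0$. By Lemmas 3.2(i) and 3.3(i), $|\Delta|\le Cr^{-2}$ everywhere. For each $\delta>0$, Chernoff's bound shows that $P(|r\xi/m-y_*|>\delta)$ is exponentially small in $1/r$, uniformly in $m\in J$. By Lemma 3.3(ii), the second term therefore converges to $k(y_*)-m^2k(my_*)$, uniformly in $m\in J$. The conclusion follows from (4.3). \epf

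\head{Proposition 4.4.} Let $\psi_1$ be $S$-positive and let $\delta>0$. There is a function $\nu\ge0$ with $\int_0^\infty e^{\sqrt x}\nu(x)\,dx\le\delta$ such that, for
\[
\psi(\tau)=\psi_1(\tau)+\int_0^\infty(1-e^{-\tau x}-\tau x)\nu(x)\,dx\quad\hbox{and}\quad\var=\frac1{1+\psi}, \tag{4.4}
\]
the following hold.

\noi(i) $\var$ is the LST of a strictly positive rv with mean $1$, and $S(\var)=S$.

\noi(ii) For $m\in S$, (3.5) holds with a bounded function $\ell_m\ge0$.

\noi(iii) For every $m>1$, $F_m$ extends analytically to a neighborhood of $0$, with $F_m'(0)=1/m$. If $m\notin S$, one of its Taylor coefficients at $0$ is negative.

\pf Write $[\mu,\infty)\setminus S$ as a union of nonempty compact sets $J_1,J_2,\dots$. We construct $S$-positive functions $\psi_j$ and numbers $\beta_j>0$ by induction. The quantities (3.3) for $\psi_j$ carry the superscript $(j)$. Given $\psi_j$, take $k_j$ from Lemma 4.3 applied to $\psi_j$ and $J_j$. Let $\psi_{j+1}$ be the perturbation (3.8) of $\psi_j$, and let $\nu_j(x)=\eta r^2k_j(rx)$. We choose $r$ so small that $\psi_{j+1}$ is $S$-positive and
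\[
-\beta_j:=\sup_{m\in J_j}\inf_{n\ge1}h_n^{(j+1)}(m)<0, \tag{4.5}
\]
\[
\sup_{m\ge\mu,\ t>0}|\ell_m^{(j+1)}(t)-\ell_m^{(j)}(t)|\le2^{-j}\min\{1,\beta_1,\dots,\beta_{j-1}\}, \tag{4.6}
\]
\[
\int_0^\infty e^{\sqrt x}\nu_j(x)\,dx\le2^{-j}\delta. \tag{4.7}
\]
Lemmas 4.2 and 4.3 give $S$-positivity and (4.5), and Lemmas 3.2(i) and 3.3(i) give (4.6). As for (4.7), we have $k_j(y)=O(e^{-y})$ and $\sqrt x\le rx/2+1/(2r)$. The integral is thus $O(re^{(1/2-4L)/r})$, which tends to $0$.

Let $\nu=\sum_j\nu_j$. By (3.9) and (4.7), $\psi_j\to\psi$ and $\psi_j'\to\psi'$ on $[0,\infty)$. Hence $\psi'\ge1/2$ and $\psi'(0)=1$. By (4.6), for $m\ge\mu$ the functions $\ell_m^{(j)}$ converge uniformly to a bounded function $\ell_m$. Apply (3.5) to $\psi_j$ at $z=\var_j(\tau)$ and let $j\to\infty$. By dominated convergence, (3.5) holds for $\var$ and $\ell_m$.

If $m\in S$, then $\ell_m\ge0$. This proves (ii) and, as $F_m(1-)=1$, shows that $F_m$ is a pgf. If $m\in J_j$, then (4.5) and (4.6) give $\inf_nh_n(m)\le-\beta_j/2<0$. By (4.4), $\psi(\tau)/\tau$ has a finite positive limit at infinity, so $F_m(z)/z\to1/m$ as $z\to0$. This proves (iii) for $m\ge\mu$.

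Let $1<m<\mu$. Then $F_m=F_\mu^{-1}\circ F_{m\mu}$ is analytic at $0$. Some power $m^n$ lies in $[\mu,\mu^2)$, and hence outside $S$. So the $n$-th iterate of $F_m$ has a negative coefficient, and therefore so does $F_m$. This completes the proof of (iii) and shows that $S(\var)=S$. The rest of (i) follows from (2.3), since $\var'(0)=-1$ and $\var(\infty)=0$. \epf

We can now prove the main result.

\head{Theorem 4.5.} Let $I$ be a nonempty subset of $(0,1)$. The following statements are equivalent.

\noi(i) $I$ is the index set of a maximal scheme;

\noi(ii) $I$ is closed under multiplication and relatively closed in $(0,1)$;

\noi(iii) $I$ is the index set of a maximal scheme in which every $N_p$ is a zero-truncated Poisson mixture with finite moments of all orders, and whose limit law is that of a g.i.d.\ rv $X$ with $E(X)=1$ and $E(e^{\sqrt X})<\infty$.

\pf (iii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) is contained in Lemma 2.2. Assume (ii). If $I=(0,1)$, the geometric scheme satisfies (iii). Otherwise, apply Proposition 4.4 with $S=\{1/p: p\in I\}$, $\psi_1=\psi_0$ and $\delta=1/2$. By Lemma 2.2, the pgf's $H_p=F_{1/p}$, $p\in I$, form a maximal scheme. Let $X$ have LST $\var$. We have
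\[
\psi(\tau)=b\tau+\int_0^\infty(1-e^{-\tau x})\nu(x)\,dx,\qquad b=1-\int_0^\infty x\nu(x)\,dx,
\]
and $1/2\le b\le1$ because $x\le e^{\sqrt x}$. So $\psi$ is a Bernstein function, and $X$ is g.i.d.\ by (1.3). In fact $X$ is distributed as the subordinator with drift $b$ and finite L\'evy measure $\nu(x)dx$, observed at an independent standard exponential time. Since the square root is subadditive,
\[
E(e^{\sqrt X})\le\int_0^\infty\exp\Bigl\{-t+\sqrt t+t\int_0^\infty(e^{\sqrt x}-1)\nu(x)\,dx\Bigr\}dt<\infty.
\]
By (1.4), $X$ is distributed as $p$ times the sum of $N_p$ independent copies of $X$. Jensen's inequality, conditionally on $N_p$, gives $E((pN_p)^n)\le E(X^n)<\infty$ for all $n\ge1$.

Finally, let $m=1/p$. Letting $z\to1$ in (3.5) gives $\int_0^\infty(1-e^{-t})\ell_m(t)\,dt=1$, so the bounded function $\ell_m\ge0$ is integrable. By (3.5), $N_p$ is distributed as the Poisson mixture with mixing density proportional to $\ell_m$, conditioned to be positive. \epf

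\head{Corollary 4.6.} Let $I$ be a closed semigroup in $(0,1)$ and let $0<\alpha\le2$. There is a symmetric rv $Y$ with the following property. For $0<c<1$, the equation $Y\overset{d}{=}c\sum_{j=1}^NY_j$ holds for some ${\bf Z}_+$-valued rv $N$ if and only if $c^\alpha\in I$. Here the $Y_j$ are iid copies of $Y$, independent of $N$.

\pf Let $X$ be as in Theorem 4.5(iii), with LST $\var$. Let $Y=X^{1/\alpha}Z$, where $Z$ is independent of $X$ and has characteristic function $e^{-|u|^\alpha}$. Then $Y$ has characteristic function $\var(|u|^\alpha)$, and the equation says that the pgf of $N$ is $F_m$ with $m=c^{-\alpha}$. \epf

The following examples show the range of Theorem 4.5.

\smallskip
\noi 1) An isolated commuting pair with prescribed means. Let $p,q\in(0,1)$ and $I=\{p^aq^b: a,b\in{\bf Z}_+,\ a+b\ge1\}$. By Lemma 2.2, the only nonconstant pgf's that commute with $H_p$ are the identity and the compositions of copies of $H_p$ and $H_q$. If $\log p/\log q$ is irrational, then $H_p$ and $H_q$ have no common iterate.

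\noi 2) The classical index set does not characterize classical summation. The set $\{1/n,\,n\ge2\}$ also carries a maximal scheme in which $P(N_p=1)=p$, by Proposition 4.4(iii). The same is true of the Chebyshev index set $\{1/n^2,\,n\ge2\}$.

\noi 3) A Cantor set of indices. For any closed $A\subset[1/4,1/2]$, the set $(0,1/4]\cup A$ is the index set of a maximal scheme.

\noi 4) Roots under composition. Let $I=\{2^{-n},\,n\ge2\}$. The pgf $H_{1/64}$ is the second iterate of $H_{1/8}$ and the third iterate of $H_{1/4}$. It is not the sixth iterate of any pgf, since such a pgf would commute with it and have mean $2$.

\section*{5. Comparison with quasi-geometric infinite divisibility}

We begin with the full index set. The computation below is elementary and uses the backward equation of a Markov branching process. For earlier divisibility results on such processes, see Biggins and Shanbhag (1981).

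\head{Lemma 5.1.} In a scheme with index set $(0,1)$, every $N_p-1$ is g.i.d.

\pf By Lemma 2.2, $G_t:=H_{e^{-t}}=\var(e^t\var^{-1})$ for $t>0$. Let $G_0(z)=z$. For $0<z<1$ we then have $\partial_tG_t(z)=U(G_t(z))$, where $U(z)=\lim_{t\to0}(G_t(z)-z)/t$. Write $(G_t(z)-z)/t=-a_tz+z^2R_t(z)$. The series $R_t$ has nonnegative coefficients, and
\[
R_t(1)=a_t=P(N_{e^{-t}}\ge2)/t\le(e^t-1)/t .
\]
Passing to a subsequence as $t\to0$, we get $U(z)=-az+z^2R(z)$, where $a\ge0$ and $R$ has nonnegative summable coefficients. Hence $\partial_t(e^{-at}/G_t)=-e^{-at}R(G_t)$, and
\[
\frac{z}{G_t(z)}=e^{at}\Bigl(1-z\int_0^te^{-as}R(G_s(z))\,ds\Bigr).
\]
The right side tends to $1$ as $z\to1$, and all its coefficients except the constant term are nonpositive. So $G_t(z)/z$ has the second form in (1.3). \epf

\head{Proposition 5.2.} Let $I$ be a closed semigroup in $(0,1)$ and let $\la>0$. The following statements are equivalent.

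\noi(i) $I=(0,1)$;

\noi(ii) for every maximal scheme $\N$ with index set $I$, each $\N$-i.d.\ distribution on ${\bf R}_+$ is g.i.d.;

\noi(iii) for every maximal scheme $\N$ with index set $I$, each $\la$-quasi-$\N$-i.d.\ distribution is $\la$-q.g.i.d.

\pf (i)$\Rightarrow$(ii) Let $Y\ge0$ be $\N$-i.d., with LST $\phi$. The summands in (1.2) are then nonnegative, and their LST $\phi_p$ satisfies $\phi=H_p(\phi_p)$. By Lemma 5.1 and (1.3),
\[
\phi_p/\phi-1=c_p\bigl(1-Q_p(\phi_p)\bigr)
\]
for some $c_p\ge0$ and some pgf $Q_p$. This is a Bernstein function, because $Q_p(\phi_p)$ is an LST. As $p\to0$, $\phi_p=\var(p\var^{-1}(\phi))\to1$. Hence $1/\phi-1$ is a Bernstein function, and $Y$ is g.i.d.

\noi(ii)$\Rightarrow$(iii) Apply (ii) to the Poisson mixture.

\noi(iii)$\Rightarrow$(i) Suppose that $I\ne(0,1)$ and let $S=\{1/p:p\in I\}$. Consider $k(y)=e^{-y}-126e^{-5y}$. For $y\ge3$ we have $126e^{-4y}<10^{-3}$, so that $k(y)>0$ and $(\log(y^2k(y)))'<-1/4$. Thus $k$ is $S$-decreasing. On the other hand,
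\[
\int_0^\infty y^2k(y)\,dy=2-\frac{252}{125}<0 .
\]
By Lemma 4.2 and (3.9), perturbing $\psi_0$ by this $k$ yields an $S$-positive function $\psi_1$ with $\psi_1''(0)>0$. Apply Proposition 4.4 with $24\delta<\psi_1''(0)$. Since $x^2\le24e^{\sqrt x}$, the function $\psi$ of (4.4) has $\psi''(0+)>0$.

Let $\N$ be the resulting maximal scheme, whose index set is $I$, and let $X$ have LST $\var$. The identity $\var(\la(1-z))=H_p(\var(p\la(1-z)))$ shows that $X$ is $\la$-quasi-$\N$-i.d. If $X$ were $\la$-q.g.i.d., then (1.3) would give $\psi(\la(1-z))=c(1-Q(z))$, and $\psi$ would be concave on $[0,\la]$. This contradicts $\psi''(0+)>0$. \epf

\head{Remark:} When $I=(0,1)$, the $\la$-quasi-$\N$-i.d.\ distributions of Bouzar (2021), Section 4, thus form a subclass of the $\la$-q.g.i.d.\ distributions, provided that $N_p\ge1$ as assumed here. Each other closed semigroup carries one maximal scheme whose limit law is g.i.d.\ and another whose limit law is not $\la$-q.g.i.d.\ for any $\la$.

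\section*{6. Generalizations}

Commuting pgf's with means less than $1$ serve as generalized thinning operators in the theory of discrete self-decomposability and stability (van Harn et al.\ (1982), Klebanov and Sl\'amov\'a (2014)). The Poisson mixture representation carries our construction over to that setting.

\head{Proposition 6.1.} Let $I$ be a closed semigroup in $(0,1)$. There are commuting pgf's $Q_p$, $p\in I$, with $Q_p'(1)=p$, such that every pgf that has its mean in $(0,1)$ and commutes with one of the $Q_p$ is itself one of them.

\pf If $I=(0,1)$, let $F_m(z)=z/m$ for $m>1$. Otherwise, take $F_m$ from the proof of Theorem 4.5, and extend it to $(-\infty,1]$ by the integral in (3.5) when $1/m\in I$. For every $p\in(0,1)$, the function
\[
Q_p(z)=1+F_{1/p}(z-1)
\]
is analytic near $1$ and has derivative $p$ there. By analytic continuation these functions commute near $1$, and on all of $[0,1]$ when their indices belong to $I$.

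If $I=(0,1)$, the $Q_p$ are Bernoulli pgf's. Otherwise, for $p\in I$, (3.5) shows that $Q_p$ is analytic in $|z|<2$, that $Q_p^{(n)}(0)\ge0$ for $n\ge1$, and that
\[
Q_p(0)=1-\int_0^\infty(1-e^{-t})e^{-t}\ell_{1/p}(t)\,dt\ge0 .
\]
Hence $Q_p$ is a pgf.

Let $Q$ be a pgf with mean $p\in(0,1)$ that commutes with $Q_q$, where $q\in I$. By Koenigs' theorem there is a function $A$, analytic near $1$, with $A(1)=0$, $A'(1)=1$ and $A\circ Q_q=qA$. For $z<1$ close to $1$, the ratio $A(Q(z))/A(z)$ is unchanged when $z$ is replaced by $Q_q(z)$. It therefore equals its limit at $1$, which is $p$. The same argument applies to $Q_p$, so $Q=Q_p$ on a left neighborhood of $1$. Consequently all the Taylor coefficients of $F_{1/p}$ at $0$ are nonnegative. If $I\ne(0,1)$, Proposition 4.4(iii) now gives $p\in I$. In either case $Q=Q_p$ on $[0,1]$ by analyticity. \epf

\bigskip
\centerline{\bf References}

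\begin{enumerate}\itemsep1pt
\item E.E. Aly and N. Bouzar, On geometric infinite divisibility and stability, Annals of the Institute of Statistical Mathematics, 52 (2000), 790--799.
\item K.B. Athreya and P.E. Ney, {\it Branching Processes}, Springer, Berlin (1972).
\item J.D. Biggins and D.N. Shanbhag, Some divisibility problems in branching processes, Mathematical Proceedings of the Cambridge Philosophical Society, 90 (1981), 321--330.
\item N.H. Bingham and R.A. Doney, Asymptotic properties of supercritical branching processes I: The Galton--Watson process, Advances in Applied Probability, 6 (1974), 711--731.
\item N. Bouzar, Quasi-geometric infinite divisibility, arXiv preprint (2021).
\item J. Bunge, Composition semigroups and random stability, Annals of Probability, 24 (1996), 1476--1489.
\item B.V. Gnedenko and V.Y. Korolev, {\it Random Summation: Limit Theorems and Applications}, CRC Press, Boca Raton (1996).
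\item K. van Harn, F.W. Steutel, and W. Vervaat, Self-decomposable discrete distributions and branching processes, Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 61 (1982), 97--118.
\item A.I. Ilinskii, $c$-decomposability of characteristic functions, Lithuanian Mathematical Journal, 18 (1978), 481--485.
\item S. Karlin and J. McGregor, Embeddability of discrete time simple branching processes into continuous time branching processes, Transactions of the American Mathematical Society, 132 (1968), 115--136.
\item L.B. Klebanov, A.V. Kakosyan, S.T. Rachev, and G. Temnov, On a class of distributions stable under random summation, Journal of Applied Probability, 49 (2012), 303--318.
\item L.B. Klebanov, G.M. Maniya, and I.A. Melamed, A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables, Theory of Probability and its Applications, 29 (1984), 791--794.
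\item L.B. Klebanov and S.T. Rachev, Sums of a random number of random variables and their approximations with $\nu$-accompanying infinitely divisible laws, Serdica, 22 (1996), 471--498.
\item L.B. Klebanov and L. Sl\'amov\'a, Discrete stable and casual stable random variables, arXiv:1406.3748 (2014).
\item P.S. Puri and C.M. Goldie, Poisson mixtures and quasi-infinite divisibility of distributions, Journal of Applied Probability, 16 (1979), 138--153.
\item A. Sarantsev, Random stability of random variables, arXiv:2603.28093 (2026).
\item R.L. Schilling, R. Song, and Z. Vondra\v cek, {\it Bernstein Functions: Theory and Applications}, Second ed., De Gruyter, Berlin (2012).
\item J. Valero and J. Ginebra, Stopping models closed under pgf composition, and the stability of randomly stopped model extensions, arXiv:2609.30106 (2026).
\end{enumerate}

\end{document}
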